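# The Capacity of a Tree-Structured Bias

Claude

*Autonomous unpublished manuscript*

**Abstract**

A tree-structured bias confines a learner to the rules computed by a given tree with an unknown function at each internal node. Russell (1988) showed that a Boolean tree with $n$ leaves and branching at most $k$ allows at most $(2^{2^k})^{n-1}$ rules. This paper replaces that bound by matching upper and lower bounds. For every tree, with any branching and any finite ranges at its nodes, an explicit quantity $W$ gives both the logarithm of the number of rules and the VC dimension to within absolute constant factors. When $W/n$ grows, the number of rules is $2^{(1+o(1))W}$. For Boolean trees we compute the optimal base $\gamma_k$ of the exponential, and show that the largest VC dimension is $(\log_2\gamma_k-o(1))n$. A balanced binary tree has VC dimension $(\log_2 6-o(1))n$, whereas a chain, which allows exactly as many rules, has VC dimension $(2+o(1))n$.

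## 1 Learning with a Tree of Determinations

An agent often knows what a quantity depends on without knowing how. It may know that a crop's survival is settled by the type of soil and the climate, that the type of soil is settled by texture and acidity, and so on down to features it can observe. Statements of this kind are called *determinations*. When they form a tree, the rule to be learned has a form such as

$$Survives=f\big(g(Texture,Acidity),\,h(Rainfall,Temperature)\big),$$

where the functions are unknown and the intermediate values are hidden. We ask how much is left to learn once the tree is known.

Russell (1988, Theorem 4) gave the first answer. For Boolean nodes and bounded branching, the number of rules is singly exponential in the number of features, so linearly many examples suffice. Farhoodi et al. (2019) show that every binary Boolean tree allows exactly $(2\cdot6^n+8)/5$ rules, and give an exponential upper bound for larger branching.

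Two questions remain. First, concepts such as soil type are not Boolean, and with larger ranges a count of the possible tables can overstate even the order of the exponent. Second, a count gives only an *upper* bound on the difficulty of learning. Lower bounds come from the VC dimension, which for a general class can be far below the logarithm of its size.

Theorem 1 answers both questions for all trees and all finite ranges. It is tight to within absolute constant factors, and gives the leading term of the exponent whenever that exponent is superlinear in $n$. Theorems 2 and 3 supply the leading constants in Russell's own setting, where the exponent is linear. Theorem 4 shows that the constant for the VC dimension depends on the shape of the tree.

### 1.1 Basic Definitions

Logarithms are to base 2 unless marked otherwise.

- A *bias* $T$ is a rooted tree with $n\ge2$ leaves, the *features*, in which each internal node has at least two children.
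- Each node $v$ takes values in $\{0,\dots,q_v-1\}$, where $q_v\ge2$ is its *range*. The root has range 2. The bias is *Boolean* if all ranges are 2.
- A *table* for an internal node $v$ gives its value as a function of the values of its children $c$. It has $Q_v=\prod_c q_c$ *entries*. The siblings of a child $c$ have $R_c=Q_v/q_c$ joint settings.
- A choice of tables defines a *rule*, a Boolean function of the features. The set of rules is $H(T)$.
- An *instance* is an assignment to the features. A set of instances is *shattered* if every labelling of it is produced by some rule. The *VC dimension* $\mathrm{VC}(T)$ is the largest size of a shattered set.

The parities of subsets of the features shatter the $n$ unit vectors, so

$$n\le \mathrm{VC}(T)\le\log|H(T)|. \tag{1}$$

### 1.2 Basic Theorems

We use the following known results. Let $A_j$ be the number of Boolean functions of $j$ variables that depend on all of them. Thus $\sum_j\binom djA_j=2^{2^d}$, and $A_0,\dots,A_3$ are $2,2,10,218$. Let $e_j$ be the $j$th elementary symmetric polynomial.

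**Theorem A** (Russell, 1988, Theorem 3): For a Boolean tree put $u=(|H|-2)/2$, with $u=1$ for a leaf. If the subtrees at the root have values $u_1,\dots,u_d$, then

$$u=P_d(u_1,\dots,u_d):=\sum_{j=1}^d\frac{A_j}{2}\,e_j(u_1,\dots,u_d).$$

**Theorem B:** Let $H$ be a finite class of VC dimension $D\ge2$, and let $0<\epsilon,\delta\le1/100$. Consider learning $H$ to error $\epsilon$, with probability $1-\delta$, under an arbitrary distribution.

- Any consistent learner succeeds from $\lceil(\ln|H|+\ln(1/\delta))/\epsilon\rceil$ examples (Blumer et al., 1987).
- Every learner needs $\Omega((D+\log(1/\delta))/\epsilon)$ examples (Ehrenfeucht et al., 1989).

The optimal mistake bound for on-line learning of $H$ lies between $D$ and $\log|H|$ (Littlestone, 1988).

## 2 Reducing a bias

The declared range of a node may be larger than the node can use. Consider $f(g(x_1,x_2),x_3)$ with $x_3$ Boolean. A value of $g$ matters only through the Boolean function of $x_3$ that it selects, so $g$ never needs more than four values. Nor does it need more values than its table has entries.

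**Definition 1 (Reduced bias):** A bias is *reduced* if

(a) $q_v\le Q_v$ for every internal node $v$, and

(b) $q_c\le q_v^{R_c}$ for every internal node $c$ with parent $v$.

**Lemma 1:** Every bias can be reduced, without changing its rules, by two passes that lower the ranges of internal nodes.

**Proof:** If (a) fails, lower $q_v$ to $Q_v$ and rename the values in use. If (b) fails, lower $q_c$ to $q_v^{R_c}$, and let $c$ output the function of its siblings that its old value selected in the table of $v$. Neither step loses a rule.

Enforce (a) from the leaves upward, and then (b) from the root downward. A child that violates (b) exceeds the product of its siblings' ranges, both before and after it is lowered, so its siblings satisfy (b). After lowering, $Q_v\ge q_v^{R_c}\ge q_v$, so (a) is preserved. □

From now on all biases are reduced. The table of $v$ takes $Q_v\log q_v$ bits to write down, of which about $q_v\log q_v$ only choose names for the hidden values. This suggests the following measure.

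**Definition 2 (Capacity):**

$$W=\sum_{v\text{ internal}}(Q_v-q_v)\log q_v .$$

A single term may vanish, but the total retains a constant fraction of the bits in the tables.

**Lemma 2:** $\sum_vQ_v\log q_v\le84\,W$, the sum being over internal nodes.

**Proof:** Put $L_v=Q_v\log q_v$ and $\Phi_v=Q_v\log Q_v\ge L_v$. Call an internal node *full* if $q_v>3Q_v/4$. The root is not full. The nodes that are not full have $\sum L_v\le4W$.

A full node $c$ has $q_c\ge4$ and $Q_c<4q_c/3$, so $\Phi_c\le\frac53q_c\log q_c$. The children of any node $v$ satisfy $\sum_cq_c\log q_c\le\Phi_v/2$, because $q_c\le Q_v/2$. Hence the full children of $v$ have total $\Phi$ at most $\frac56\Phi_v$. Summing by levels, a maximal connected set of full nodes with top node $c$ has

$$\sum L\le6\Phi_c\le10\,q_c\log q_c .$$

Charge this amount to the parent $v$ of $c$, which is not full. Let child 1 of $v$ have the largest range. If it is internal, then (b) gives $q_1\log q_1\le L_v$. The other children have $\sum_{c\ne1}q_c\log q_c\le q_1\log R_1\le L_v$. So $v$ is charged at most $20L_v$, and the whole sum is at most $21\cdot4W$. □

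Lemma 2 lets us absorb error terms. Fix $\beta>0$ and a function $\varphi(Q)=o(Q)$. For some constant $K$ we have $\varphi(Q)\le\beta Q/84+K$ and $q\le(\beta/84)\,q\log q+K$ for all integers $Q,q\ge2$. There are fewer than $n$ internal nodes, so sums over them satisfy

$$\sum_v\varphi(Q_v)\le\beta W+Kn,\qquad\sum_vq_v\le\beta W+Kn. \tag{2}$$

## 3 The Size of a Tree-Structured Bias

To see an entry of a hidden table we must steer the children of the node to that entry, and then carry its content up to the root. Both jobs use entries of other tables, which are then no longer free to vary. We show that it is enough to fix $q_v$ entries at each node for steering, and $o(Q_v)$ more for carrying.

Only the first few values of a node will be carried. Fix $\alpha\in[1/2,1)$ and define

$$F(q)=\int_1^q\min(1,2t^{\alpha-1})\,dt,\qquad\kappa(q)=1+\lfloor F(q)\rfloor,\qquad\kappa_v=\kappa(q_v).$$

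On the positive integers $\kappa$ has three properties:

(i) $q^\alpha\le\lfloor\min(q,2q^\alpha)\rfloor\le\kappa(q)\le\min(q,4q^\alpha)$.

(ii) Both $\kappa(q)$ and $q-\kappa(q)$ are nondecreasing.

(iii) $\kappa(qq')-1\ge(\kappa(q)-1)+(\kappa(q')-1)$.

Indeed, the integrand is nonincreasing and lies in $(0,1]$. This gives (ii), and also $1+F(q)\ge q\min(1,2q^{\alpha-1})$, which yields the lower bound in (i). The upper bound follows by integrating each term of the minimum. Finally, $F(e^s)$ is convex in $s$ and vanishes at 0. It is therefore superadditive, and so is its integer part, which gives (iii).

A *line* for a child $c$ is a set of $\kappa_c$ entries obtained by holding the siblings constant while the value $x$ of $c$ runs through $0,\dots,\kappa_c-1$. Given a base $B$, write $x^{[0]},x^{[1]},\dots$ for the digits of $x$, least significant first.

**Lemma 3:** Let $v$ be internal, and let $B$ be an integer with $q_v^\alpha\le B\le\kappa_v$. For each child put $r_c=\min(R_c,\lceil\alpha\log_Bq_c\rceil)$. One can fix at most $q_v+8Q_v^\alpha\log Q_v$ entries of the table of $v$ so that:

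1. Every value of $v$ occurs in a fixed entry.
2. Each child $c$ has lines numbered $0,\dots,r_c-1$, consisting of fixed entries with values below $\kappa_v$. Modulo $B$, the value at $x$ on line $i$ is $x^{[i]}$ plus a function of $x^{[0]},\dots,x^{[i-1]}$ (a constant if $i=0$).

Moreover, $B^{r_c}\ge q_c^\alpha$ for every internal child $c$.

**Proof:** For an internal child, (b) gives $B^{R_c}\ge q_v^{\alpha R_c}\ge q_c^\alpha$, which proves the last statement.

Number the children so that $q_1\ge\dots\ge q_d$. For $c\ge2$ we have $R_c\ge q_c$, so $r_c=\lceil\alpha\log_Bq_c\rceil\le q_c$. Since $R_1\ge q_2$, it follows that $r_1\ge\dots\ge r_d$. Also $B^i<q_c^\alpha\le\kappa_c$ whenever $i<r_c$.

We will fix the lines and at most $q_v$ further entries. The stated bound then follows from $r_c\le2\log q_c$ and $\kappa_c\le4Q_v^\alpha$.

*Case 1: $q_v>q_1$.* Every $r_c$ is 1. As the line for $c$ take the entries

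$$(\kappa_1-1,\dots,\kappa_{c-1}-1,\;x,\;0,\dots,0).$$

These lines join into a path of $\ell=1+\sum_c(\kappa_c-1)$ entries, along which the sum $t$ of the coordinates runs from 0 to $\ell-1$. By (iii), $\ell\le\kappa(Q_v)$. Give the entry with sum $t$ the value $t$ if $t<\kappa_v$, and the value $t\bmod B$ otherwise. This gives property 2.

There remain $Q_v-\ell$ entries and $q_v-\min(\ell,\kappa_v)$ unused values. If $\ell\le\kappa_v$, there is room for these values by (a). Otherwise (ii) gives

$$q_v-\kappa_v\le Q_v-\kappa(Q_v)\le Q_v-\ell,$$

and again there is room.

*Case 2: $q_v\le q_1$.* Write an entry as $(x,y)$, where $y=(y_2,\dots,y_d)$. Since $r_1\le R_1$, we can choose distinct settings $s_0,\dots,s_{r_1-1}$ of $y$ with $s_i=(B^i,0,\dots,0)$ for $i<r_2$. Define

$$g(x,y)=\Big(\sum_{i<r_2}x^{[i]}\sum_{c\ge2}y_c^{[i]}+\sum_{r_2\le i<r_1}x^{[i]}\,\mathbf 1[y=s_i]\Big)\bmod B.$$

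Line $i$ for child 1 has $y=s_i$. On it $g$ is $x^{[i]}$ if $i<r_2$, and otherwise $x^{[i]}$ plus a combination of lower digits, modulo $B$. Line $i$ for a child $c\ge2$ has $x=B^i$ and all other siblings 0. On it $g=y_c^{[i]}$. Fix all these lines according to $g$, which gives property 2.

For $x<\kappa_v\le\kappa_1$, change the entry $(x,s_0)$ from $x\bmod B$ to $x$. This preserves property 2 and supplies every value below $\kappa_v$. The entries $(x,s_0)$ with $x\ge\kappa_1$ lie on none of the lines. By (ii) there are $q_1-\kappa_1\ge q_v-\kappa_v$ of them, enough for the remaining values. □

We can now state the general result. Put

$$\theta=\min_{v\text{ internal}}\frac{\lfloor\log q_v\rfloor}{\log q_v}.$$

We always have $\theta\ge1/\log3>0.63$, and $\theta=1$ if the ranges are powers of two.

**Theorem 1:** There is an absolute constant $c_0>0$ such that every reduced bias satisfies

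$$c_0W\le\mathrm{VC}(T)\le\log|H(T)|\le84\,W.$$

Moreover, for each $\eta>0$ there is a constant $K_\eta$, depending on $\eta$ alone, such that

$$\big|\log|H(T)|-W\big|\le\eta W+K_\eta n,\qquad\mathrm{VC}(T)\ge(\theta-\eta)W-K_\eta n.$$

**Proof:** We may assume $\eta\le1/4$.

*Upper bound on the number of rules.* Every rule has a representation in which all tables below the root are onto. To obtain one, work upward from the leaves. If a table misses a value, then by (a) it repeats another. Replace one occurrence of the repeated value by the missing one, and make the parent treat the two values alike.

Permuting the values of the internal nodes below the root, and adjusting their parents' tables, preserves the rule. This group acts freely on the representations just described. Indeed, a lowest node with a nontrivial permutation has its table changed, because that table is onto. Hence

$$|H(T)|\le\prod_vq_v^{Q_v}\Big/\prod_{v\ne\text{root}}q_v!\,,$$

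with products over internal nodes. Since $q!\ge(q/e)^q$, we get $\log|H(T)|\le W+2\sum_vq_v$. Now apply (2).

*Reading the free entries.* For both lower bounds we choose at each internal node a base $B_v$ with $q_v^\alpha\le B_v\le\kappa_v$, and apply Lemma 3. Let $E_v$ entries of $v$ remain free. Then

$$\sum_vE_v\log B_v\ \ge\ \alpha\sum_vE_v\log q_v\ \ge\ \alpha W-8\sum_vQ_v^\alpha\log^2Q_v. \tag{3}$$

By property 1 and induction from the leaves, every value of every node can be produced by an assignment to the features below it that consults only fixed entries.

A *test* for $v$ is an assignment to the features outside its subtree such that, whenever $v$ has a value below $\kappa_v$, the rest of the evaluation consults only fixed entries. Its *outcome* is the value of the root. The empty assignment is a test for the root. A test for $v$ and a line for an internal child $c$ together give a test for $c$: we produce the sibling values of the line using fixed entries.

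Suppose the free entries of each node $v$ are filled with values below $B_v$. Given a free entry of $v$ and a test for $v$, steer the children of $v$ to that entry using fixed entries, and apply the test. The label of the resulting instance is the outcome of the test on the content of that entry. It depends on no other free entry in the tree.

*Lower bound on the number of rules.* Take $\alpha=1-\eta/2$. Let $B_{\text{root}}=2$, and for an internal child $c$ of $v$ let $B_c=\min(B_v^{r_c},\kappa_c)$. These bases are admissible by (i) and Lemma 3.

We claim that two values below $\kappa_v$ with the same outcome on all tests for $v$ are congruent modulo $B_v$. This holds at the root. Suppose it holds at $v$, and let $x,x'<\kappa_c$ agree on all tests for $c$. On each line for $c$, the entries at $x$ and $x'$ are then congruent modulo $B_v$. Applying property 2 to one digit after another gives $x\equiv x'\pmod{B_v^{r_c}}$. If $B_c=B_v^{r_c}$, this is the claim. Otherwise $B_v^{r_c}>\kappa_c$, and $x=x'$.

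Different fillings therefore give different rules, and $\log|H(T)|\ge\sum_vE_v\log B_v$. The required bound follows from (3) and (2).

*Lower bound on the VC dimension.* Take $\alpha=\theta-\eta/2$, $b_v=\lceil\alpha\log q_v\rceil$ and $B_v=2^{b_v}$. By the definition of $\theta$ we have $B_v\le q_v$. Also $B_v\le2q_v^\alpha$, so these bases are admissible by (i). Lemma 3 gives $r_cb_v\ge b_c$ for internal children.

We claim that $v$ has a list of $b_v$ tests with the following property: for each $j\le b_v$, two values below $\kappa_v$ agree on the first $j$ tests exactly when they are congruent modulo $2^j$.

This holds at the root, where $b_v=1$. For an internal child $c$ of $v$, combine line 0 with each test for $v$ in order, then line 1, and so on. Keep the first $b_c$ tests. Write $j=ib_v+j'$ with $1\le j'\le b_v$. Values $x,x'$ agree on the first $j$ tests exactly when their entries are congruent modulo $B_v$ on lines $0,\dots,i-1$, and modulo $2^{j'}$ on line $i$. By property 2 this means $x\equiv x'\pmod{2^j}$, which proves the claim.

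The values $0,\dots,B_v-1$ thus produce all $2^{b_v}$ patterns of outcomes. Each free entry of $v$ controls $b_v$ instances, independently of the other free entries, so $\mathrm{VC}(T)\ge\sum_vE_vb_v$. Apply (3), and then (2) with $\varphi(Q)=8Q^{1-\eta/2}\log^2Q$ and $\beta=\eta/2$.

*The absolute constants.* Taking $\eta=1/10$ and using (1), we get

$$W/2\le\mathrm{VC}(T)+K_{1/10}\,n\le(1+K_{1/10})\,\mathrm{VC}(T).$$

Counting tables and using Lemma 2 gives $\log|H(T)|\le84W$. □

**Corollary:** For every reduced bias and all $0<\epsilon,\delta\le1/100$, the number of examples necessary and sufficient for learning is

$$m=\Theta\!\left(\frac{W+\log(1/\delta)}{\epsilon}\right),$$

with absolute constants. Every learner that returns a consistent rule of the bias attains this bound.

**Proof:** Combine Theorems 1 and B. □

For two examples, take Boolean features and let every intermediate concept have declared range $q$. Let both $q$ and $n/\log q$ tend to infinity.

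- Take a complete binary tree, with $\log q$ a power of two. After reduction, nodes with at most $\log q$ leaves below them contribute nothing, and $W\sim nq^2$. Both $\log|H|$ and the VC dimension are $(1+o(1))nq^2$. Counting the declared tables gives order $nq^2\log q$.
- Take a *chain*, in which each internal node has two children, at least one of them a leaf. This is an ordered branching program of width $q$. Reduction affects $O(\log q)$ nodes and leaves their ranges powers of two, so $\theta\to1$. Both quantities are $(1+o(1))nq\log q$.

The factor $\theta$ cannot be omitted. Consider $f(g(x_1,x_2),x_3)$, where $x_1,x_2$ have range $M$, $g$ has range 3 and $x_3$ is Boolean. Here $W\sim M^2\log3$. If a shattered set contains both values of $x_3$ for $s$ pairs $(x_1,x_2)$, then $4^s\le2^6\,3^s$, so $s\le14$. Hence $\mathrm{VC}\le M^2+14\sim\theta W$.

## 4 Boolean Trees

When the bias is Boolean and its branching is at most a constant $k$, the term $K_\eta n$ hides the leading constant. We now find that constant. In this section the constants in $O(\cdot)$ may depend on $k$.

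Put $p(u)=P_k(u,\dots,u)$, and let $p^j$ be its $j$th iterate. For instance, when $k=3$ we have $p(u)=3u+15u^2+109u^3$, and the complete trees of depth one and two have $u=127$ and $u=223516063$. Define

$$G(u)=\lim_{j\to\infty}k^{-j}\log p^j(u)\quad(u\ge1),\qquad\gamma_k=2^{G(1)}.$$

To see that the limit exists, let $\lambda=(A_k/2)^{1/(k-1)}$ and $\mu=(2^{2^k-1}-1)^{1/(k-1)}$. For $u\ge1$ we have $(\lambda u)^k\le\lambda p(u)$ and $\mu p(u)\le(\mu u)^k$. So $k^{-j}\log(\lambda p^j(u))$ is nondecreasing, $k^{-j}\log(\mu p^j(u))$ is nonincreasing, and their difference tends to 0. This also gives

$$\log(\lambda u)\le G(u)\le\log(\mu u),\qquad G(p(u))=kG(u). \tag{4}$$

Each $p^j$ has nonnegative coefficients, so $G$ is nondecreasing and is convex as a function of $\log u$.

The next inequality compares an arbitrary node with nodes whose subtrees are all alike.

**Lemma 4:** If $k\ge3$ and all $u_i\ge1$, then $P_k(u_1,\dots,u_k)\le\big(\prod_ip(u_i)\big)^{1/k}$.

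**Proof:** Put $y_i=1/u_i$ and $a_j=A_{k-j}/A_k$. Let $\rho(y)=\sum_{j=0}^{k-1}\binom kja_jy^j$ and $z_i=\rho(y_i)\ge1$. After dividing by $(A_k/2)\prod u_i$, we must show that

$$\sum_{j=0}^{k-1}a_je_j(y)\le\Big(\prod_iz_i\Big)^{1/k}.$$

Let $\Delta=\sum_{i<l}(y_i-y_l)^2$, and let $\bar z$ and $\sigma^2$ be the mean and variance of the $z_i$. The inequality of arithmetic and geometric means gives $e_j(y)\le\binom kj\frac1k\sum_iy_i^j$. For $j=2$ the gap is exactly $\Delta/2$. So the left side is at most $\bar z-a_2\Delta/2$.

For numbers that are all at least 1, the geometric mean is at least $\bar z-\sigma^2/2$ (Cartwright & Field, 1978). It therefore suffices to prove $\sigma^2\le a_2\Delta$. On $[0,1]$,

$$0\le\rho'\le k\sum_{j=1}^{k-1}\binom{k-1}{k-j}\frac{A_{k-j}}{A_k}\le\frac{k\,2^{2^{k-1}}}{A_k}.$$

Hence $\sigma^2=k^{-2}\sum_{i<l}(z_i-z_l)^2\le2^{2^k}\Delta/A_k^2$. A function with an odd number of ones depends on all its variables, so $A_k\ge2^{2^k-1}$. Thus $\sigma^2\le2\Delta/A_k\le a_2\Delta$. □

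**Theorem 2:** A Boolean bias with $n$ leaves and branching at most $k$ has

$$|H(T)|\le2+\frac2\lambda\,\gamma_k^{\,n}.$$

For complete $k$-ary trees, the ratio of the two sides tends to 1 with the depth.

**Proof:** For $k=2$, Theorem A says that $5u+1=(5u_1+1)(5u_2+1)$. So $u=(6^n-1)/5$, $\gamma_2=6$ and $\lambda=5$, and the statement follows.

Let $k\ge3$. We show that

$$G(P_d(u_1,\dots,u_d))\le\sum_iG(u_i)\qquad(2\le d\le k). \tag{5}$$

For $d=k$, Lemma 4 and the monotonicity and convexity of $G$ bound the left side by $\frac1k\sum_iG(p(u_i))$, which equals the right side.

For $d<k$ we have $P_d\le(2^{2^d-1}-1)\prod u_i$. By (4) it suffices to check that $\mu(2^{2^d-1}-1)\le\lambda^d$. When $k=3$ this reads $7\sqrt{127}\le109$, which is true. When $k\ge4$, the ratio $(2^d-1)/(d-1)$ increases with $d$, so

$$\frac{2^d-1}{d-1}\le\frac{2^{k-1}-1}{k-2}\le\frac{2^k-3}{k-1}.$$

Using $A_k\ge2^{2^k-1}$, we obtain

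$$d\log\lambda-\log\mu\ \ge\ \frac{d(2^k-2)-(2^k-1)}{k-1}\ \ge\ (d-1)\frac{2^k-3}{k-1}\ \ge\ 2^d-1.$$

This proves (5). By induction on the tree, $\log(\lambda u)\le G(u)\le nG(1)$, which is the stated bound.

A complete tree has $G(u)=nG(1)$. Telescoping gives

$$G(u)-\log(\lambda u)=\sum_{j\ge0}k^{-j-1}\log\frac{p^{j+1}(u)}{(A_k/2)\,(p^j(u))^k}=O(1/u),$$

so $\lambda u/\gamma_k^n\to1$. □

For $k=2,3,4$ the optimal bases are $6$, about $10.99$ and about $31.96$, in place of Russell's $16$, $256$ and $65536$. Elementary savings already give the base $2^{(2^k-1)/(k-1)}$, so the interest of $\gamma_k$ is that it is exact.

One might expect the VC dimension to fall short of $n\log\gamma_k$ by a constant factor, since reading entries one at a time yields only whole bits. It does not, provided that most nodes lie near the leaves. The method is to read many subtrees at once through their parity.

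**Definition 3 (Large node):** A node is *large* if its subtree has more than $\frac12\log n$ leaves. The number of large nodes is $h(T)$.

**Theorem 3:** A Boolean bias with branching at most $k$ has

$$\mathrm{VC}(T)\ge\log|H(T)|-2^kh(T)-O(\sqrt n\log^2n).$$

**Proof:** We may assume that $n$ is large. Put $b=\frac12\log n$, and call the maximal subtrees with at most $b$ leaves *blocks*. They partition the features, and there are at least $n/b$ of them. Let $H_i$ be the set of rules of block $i$ that vanish on the all-zero input. (A single leaf $x$ has the rules $0,1,x,\neg x$.) Then $|H_i|\le2^{2^kb}$. The negation of a block can be absorbed by its parent, so

$$|H(T)|\le2^{2^kh(T)}\prod_i|H_i|.$$

Conversely, every parity $\bigoplus_if_i$ with $f_i\in H_i$ is a rule of $T$.

Put $m_0=2^kn$, and set aside $s=\lceil\log m_0\rceil+2$ *spare* blocks. Let $N$ be the number of tuples $f=(f_i)$ on the other blocks. We evaluate a tuple on an instance by taking the parity of its members. Define

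$$J=\lceil\sqrt n\ln m_0\rceil,\qquad V=(n2^{2^kb})^J,\qquad m=\lfloor\log(N/V)\rfloor.$$

Then $m\le m_0$ and $m\ge\log|H(T)|-2^kh(T)-O(\sqrt n\log^2n)$. It suffices to shatter $m$ instances, and we may assume $m\ge1$.

*A quarter of the labellings.* Two distinct members of $H_i$ agree at zero and disagree somewhere, on a domain of at most $\sqrt n$ points. Under the uniform distribution, their correlation $\mathbf E(-1)^{f_i\oplus f_i'}$ therefore has absolute value at most $1-1/\sqrt n$. Correlations multiply across blocks. So two tuples that differ in at least $J$ blocks agree on a uniform instance with probability at most $(1+1/m_0)/2$. At most $V$ tuples differ from a given one in fewer than $J$ blocks.

Choose two tuples and $m$ assignments to the non-spare features, all uniformly and independently. The tuples give the same $m$ labels with probability at most

$$\frac VN+2^{-m}\Big(1+\frac1{m_0}\Big)^m\le(1+e)2^{-m}<4\cdot2^{-m}.$$

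Fix $m$ assignments for which the probability over the tuples is below $4\cdot2^{-m}$. Let $Y\subseteq\{0,1\}^m$ be the set of labellings obtained. Two independent draws from a distribution on $Y$ coincide with probability at least $1/|Y|$, so $|Y|>2^m/4$.

*All the labellings.* If a subset $Z$ of $\{0,1\}^m$ misses a fraction $\tau$ of the cube and $y$ is uniform, then $Z\cup(Z\oplus y)$ misses an expected fraction $\tau^2$. Repeating this $s$ times, we find $y_1,\dots,y_s$ such that $Y\oplus\mathrm{span}(y_1,\dots,y_s)$ misses a fraction at most

$$(3/4)^{2^s}\le(3/4)^{4m}<2^{-m}.$$

It therefore misses nothing.

Pick one feature in each spare block $i$, and give it the values $y_i$ across the $m$ instances. Set the other spare features to 0. Both the chosen feature and the zero function belong to $H_i$, so any vector of the span can be added to any labelling in $Y$. The instances are shattered. □

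**Corollary:** Among Boolean biases with $n$ leaves and branching at most $k$, the maxima of $\log|H|$, of the VC dimension and of the optimal mistake bound are all

$$n\log\gamma_k+O(n/\log n).$$

Complete $k$-ary trees attain this value in all three senses.

**Proof:** The upper bounds follow from Theorems 2 and B. A complete tree has $h=O(n/\log n)$, so Theorems 2, 3 and B give the last statement.

For general $n$, let $t$ be the largest power of $k$ not exceeding $\frac12\log n$. Join $\lfloor n/t\rfloor$ complete trees with $t$ leaves, together with the leftover leaves, by any binary tree. Only joining nodes are large, so $h\le n/t+t=O(n/\log n)$. By (4), each complete tree has at least $\gamma_k^t/\mu$ rules that vanish at zero. Their parities are distinct, so $\log|H|\ge n\log\gamma_k-O(n/\log n)$. Apply Theorems 3 and B. □

The term $h(T)$ in Theorem 3 is needed. A chain allows exactly as many rules as a complete binary tree with the same leaves, but its VC dimension is well below $n\log6\approx2.585n$.

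**Theorem 4:** A Boolean chain with $n$ leaves has $2n-2\le\mathrm{VC}\le2n+O(\log^2n)$.

**Proof:** The rules have the form $g_1(x_1,g_2(x_2,\dots g_{n-1}(x_{n-1},x_n)\dots))$. Fix $g_i(0,z)=z$ for all $i$. An instance in which $x_i$ is the only 1 among $x_1,\dots,x_{n-1}$ then has label $g_i(1,x_n)$. These $2n-2$ instances are shattered.

Now suppose that $m$ instances are shattered, so that $m\le4n$. We describe a labelling by processing $i=1,2,\dots$ in turn. An instance is *live* at $i$ if $g_j(x_j,\cdot)$ is nonconstant for all $j<i$. Let $\xi_i$ be the majority value of $x_i$ among the live instances, with ties going to 0. It is determined by the earlier tables. There are three possibilities.

- No instance is live. We may then take $g_i(x,z)=z$ without changing the labels.
- Some instance is live, and $g_i(\xi_i,\cdot)$ is nonconstant. We may make it the identity, by passing a negation down to $g_{i+1}$, or at the last step to $x_n$.
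- Some instance is live, and $g_i(\xi_i,\cdot)$ is constant. Then at least half of the live instances die. This happens at most $\log m+1$ times.

In the first two cases there are at most four choices for $g_i$. The positions and tables in the third case can be listed in at most $(16n)^{\log m+1}$ ways. Allowing for a negation of $x_n$, we get

$$2^m\le2\cdot4^{n-1}(16n)^{\log m+1},$$

which gives the upper bound. □

## 5 Discussion

Russell's argument counts the rules and converts the count into a number of examples. Theorem 1 shows that, once the bias is reduced, this method is optimal to within an absolute constant for every tree and every choice of ranges. In two broad cases the VC dimension matches the logarithm of the count even in its leading constant: ranges that are powers of two with $W/n\to\infty$, and Boolean trees of bounded branching with $h(T)=o(n)$. An agent with several derivations of the same goal can therefore compare them by computing $W$.

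The counting of functions realized by trees of flexible cells has an older history in switching theory; see Butler (1975) and Maruoka and Honda (1975). The case $k=2$ of Theorem 2 is known. I have not been able to consult the paper of Maruoka and Honda, which may identify the extremal trees, so I claim no priority for the fact that complete trees are extremal. The main contributions here are Theorem 1, and Theorem 3 with its corollary. The closest result on VC dimension that I know of is that of Ishigami and Tani (1997), who found the leading term for finite automata.

All the bounds here concern information rather than computation. Tadepalli and Russell (1998) give efficient algorithms for tree-structured biases when membership queries are allowed. I have not determined the leading constant of the VC dimension for general Boolean trees with linearly many large nodes. Derivations in which a feature occurs more than once also remain to be treated, since the constructions above set the features of disjoint subtrees independently.

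## 6 Acknowledgements

Several ideas are borrowed. Dividing out the renamings of hidden values is standard in the enumeration of automata. Reserving some transitions in order to reach and read the others is familiar from lower bounds for automata, such as that of Ishigami and Tani. The proof of Theorem 3 combines a second-moment argument of the kind used in random coding with the greedy covering by translates used for linear covering codes (Cohen, 1983).
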